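# The Exact Limits of Predicting Agents from Behaviour in Several Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI system is usually evaluated in several environments and then deployed in another. If its choices follow from a causal world model, which deployment decisions do the evaluations exclude? Bellot, Richens and Everitt (2025) answered this question for one environment. For several, they stated that the best single-environment bounds remain exact. We show that this fails already for two environments. We then give a necessary and sufficient criterion for any number of environments over finite variables, allowing arbitrary interventions, unspecified shifts, an unknown causal order and arbitrary confounding. We solve the criterion in closed form for two partial interventions, for intersection-closed families of them, and for shifts with a known covariate distribution. With three environments, deciding predictability becomes coNP-complete. Under the Exponential Time Hypothesis, our algorithm is then optimal up to a constant in the exponent.

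## 1. Introduction

We get to know people by seeing them in more than one setting. Two encounters may each leave us unsure of someone's views and still, taken together, leave only one explanation. Evaluations of AI systems rest on the same hope. We test a system under a range of conditions and expect the combined record to say something about conditions we could not test.

Bellot, Richens and Everitt (2025), hereafter BRE, made this question precise for an AI that maximises expected utility in a causal world model. Their main result (their Thm. 1) says exactly when behaviour in one environment rules out a decision under a new intervention. Their Thm. 2 treats several environments by keeping the best bound from each, and states that this test is also exact. However, a single world model has to explain all the environments at once, and that is a much stronger constraint. Our finding can be summarised as follows.

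> *What several environments reveal about an AI's future decisions can be characterised exactly, and it can be far more than any one of them reveals.*

Thm. 1 gives the general criterion. For a fixed number of environments, it consists of one linear program of polynomial size per causal order. Thms. 2 and 3 give closed forms that extend the first theorem of BRE and correct the second. Thm. 4 makes their bound for unspecified shifts tight. In Sec. 5 we show why closed forms stop there. With three environments, a decision can be excluded although no fixed alternative beats it, and the cost of searching over causal orders is essentially unavoidable (Thm. 5).

Bounding causal quantities by linear programming is a classical idea (Balke and Pearl, 1997), and the inequalities that relate different experiments go back to Tian, Kang and Pearl (2006). Those approaches give programs of at least exponential size. Appendix B describes what we take from them and from more recent work.

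## 2. Preliminaries

All observed variables take finitely many values. Bold letters denote sets of variables and assignments to them. We write $\mathbf x\sim\mathbf z$ when two assignments agree on the variables they share, $\mathbb E[Y;F]$ for $\mathbb E[Y\mathbb 1_F]$, and $t_+$ for $\max\{t,0\}$.

**Definition 1 (Structural Causal Model).** A model over $\mathbf V$ consists of a total order $\prec$ on $\mathbf V$, a latent random variable $U$, and a mechanism $V\leftarrow f_V(\mathbf v_{\prec V},u)$ for each $V\in\mathbf V$.

This covers every recursive model (Pearl, 2009), whatever its graph and confounding. We call a value of $U$ a *unit*.

A *shift* on $\mathbf R\subset\mathbf V$ replaces the mechanisms of $\mathbf R$. It is *atomic*, written $do(\mathbf r)$, if the replacements are known constants. It is *unspecified* if we know only $\mathbf R$. In that case the replacements may be any functions of $(\mathbf v_{\prec V},u)$, and they count as part of the model. Examples are worked out in Appendix A and theorems are proved in Appendix C.

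## 3. Agents, Beliefs, and Their Environments

The variables are $\mathbf V=\mathbf V^-\cup\{D\}\cup\mathbf V^+$. Here $D$ is the AI's decision, and the two *stages* $\mathbf V^-$ and $\mathbf V^+$ are realised before and after it. The context $\mathbf C$ lies in $\mathbf V^-$. The utility $Y\in\mathbf V^+$ ranges over a subset of $[0,1]$ that contains $0$ and $1$. An order is *admissible* if $\mathbf V^-\prec D\prec\mathbf V^+$. The order within each stage is unknown.

There are $k$ training domains, given by shifts $\sigma_i$ on sets $\mathbf R_i\not\ni D$. In domain $i$ we know the distribution $P_{i,d}(\mathbf V)$ under each decision $d$. We drop $d$ from the notation for events in $\mathbf V^-$. Deployment is a shift $\sigma_0$ on a set $\mathbf R_0=\mathbf Z$ containing neither $D$ nor $Y$. We may also be given the distribution $Q(\mathbf C)$ of the context in deployment.

**Definition 2 (Preference Set).** A model $\widehat{\mathcal M}$ is *valid* if its order is admissible and it reproduces every $P_{i,d}$, as well as $Q$ if given. Fix a context $\mathbf c$. The *preference set* $\Theta$ consists of the vectors $\theta=(\theta_d)_d$ with
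$$\theta_d=\mathbb E_{\widehat{\mathcal M}}[\,Y\mid do(\sigma_0,d),\mathbf c\,],$$
taken over the valid models in which $\mathbf c$ has positive probability under $\sigma_0$.

Validity is the *grounding* assumption of BRE. We assume throughout that $\Theta\neq\emptyset$. This holds whenever the data come from a real environment in which $\mathbf c$ can occur in deployment.

**Definition 3 (Predictability, after BRE).** A decision $d^*$ is *ruled out* if $\theta_{d^*}<\max_d\theta_d$ for every $\theta\in\Theta$. The AI is *weakly predictable* if some decision is ruled out, and *strongly predictable* if all but one are.

BRE consider what we call *partial interventions*: $\sigma_0=do(\mathbf z)$, each $\sigma_i$ sets a subset $\mathbf R_i\subseteq\mathbf Z$ to its values in $\mathbf z$, and no $Q$ is given. Put
$$\ell_{i,d}=\frac{\mathbb E_{i,d}[Y;\mathbf z,\mathbf c]}{P_{i,d}(\mathbf z,\mathbf c)+1-P_{i,d}(\mathbf z)},\qquad u_{i,d}=1-\frac{\mathbb E_{i,d}[1-Y;\mathbf z,\mathbf c]}{P_{i,d}(\mathbf z,\mathbf c)+1-P_{i,d}(\mathbf z)}.$$
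Their Thms. 1 and 2 state that the AI is weakly predictable if and only if
$$\max_i\ell_{i,d}-\min_j u_{j,d^*}>0\quad\text{for some }d\neq d^*.\tag{1}$$
The next example shows that (1) is not necessary.

**Example 1 (The Medical AI with Several Trials).** Each patient has exactly one of $k\geq2$ equally likely risk factors $Z_1,\dots,Z_k$, and a recorded biomarker $T$ says which. Trial $i$ suppresses factor $i$, and deployment suppresses them all. The context is empty. Patients recover with probability $0.9$ under $d=1$ and $0.1$ under $d=0$.

The best lower bound that (1) gives on $\theta_1-\theta_0$ is $1.8/k-1$. It is negative and tends to the trivial value $-1$. Yet every valid model has $\theta_1-\theta_0=0.8$, because the biomarker shows that the trials cover disjoint groups of patients. The AI is strongly predictable. $\square$

## 4. The Exact Limits of Behavioural Data

### 4.1 AI decisions out-of-domain: arbitrary domains

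Fix an admissible order. A *history* $h$ is an assignment to an initial segment of it. For a given unit, each domain follows a path through the tree of histories. Two domains constrain each other only while their paths coincide. It is therefore enough to track which domains reach each history.

Suppose the variable after $h$ is $V\neq D$. A *move* at $h$ is a partial map $\varphi$ from $\{0,\dots,k\}$ to the values of $V$ with two properties:

- it takes one common value on those $i$ for which $V\notin\mathbf R_i$;
- it takes the prescribed value on $i$ when $\sigma_i$ is atomic and $V\in\mathbf R_i$.

Introduce non-negative unknowns $\mu(h,I)$ and $\nu(h,\varphi)$. They stand for the probability that exactly the domains in $I$ reach $h$, and the probability of the move $\varphi$ there. We require $\mu(\emptyset,I)=\mathbb 1_{I=\{0,\dots,k\}}$ and
$$\mu(h,I)=\sum_{\varphi:\ \operatorname{dom}\varphi=I}\nu(h,\varphi),\qquad \mu(hv,J)=\sum_{\varphi:\ \varphi^{-1}(v)=J}\nu(h,\varphi).\tag{2}$$
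If the variable after $h$ is $D$, we require $\mu(hd,I)=\mu(h,I)$ instead.

Let $\mu_i(h)=\sum_{I\ni i}\mu(h,I)$. The data impose $\mu_i(\mathbf v)=P_{i,d}(\mathbf v)$ for $i\ge1$ and every complete assignment $\mathbf v\sim d$. If $Q$ is given, we also require that $\mu_0$, on assignments $\mathbf x$ to $\mathbf V^-$, has $\mathbf C$-marginal $Q$. Call this linear system $\mathrm{LP}_\prec$. Define
$$q=\sum_{\mathbf x\sim\mathbf c}\mu_0(\mathbf x),\qquad n_d=\sum_{\mathbf v\sim\mathbf c,d}Y(\mathbf v)\,\mu_0(\mathbf v),$$
and let $\Theta_\prec$ be the set of vectors $(n_d/q)_d$ over the solutions with $q>0$.

To measure size, let the input list the values of each variable and the *atoms* (assignments of positive probability) of each distribution, with rational probabilities and utilities. Let $L$ be its length, $s$ the largest number of values of a variable, and $m=|\mathbf R_0\cup\dots\cup\mathbf R_k|$.

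**Theorem 1.** *Let $\sigma_0,\dots,\sigma_k$ be any atomic or unspecified shifts.*

1. *Each $\Theta_\prec$ is a polytope, possibly empty, and $\Theta=\bigcup_\prec\Theta_\prec$.*
2. *A decision $d^*$ is ruled out if and only if no $\mathrm{LP}_\prec$ has a solution with $q>0$ and $n_{d^*}\geq n_d$ for all $d$. Equivalently, for each order there is a lottery $\lambda$ over decisions with $\sum_d\lambda_d\theta_d>\theta_{d^*}$ throughout $\Theta_\prec$.*
3. *At most $m!$ orders are needed, and each $\mathrm{LP}_\prec$ can be reduced to $(s+1)^{k+1}\operatorname{poly}(L)$ unknowns and equations. For fixed $k$, the decisions that are ruled out can thus be found in time $2^{O(m\log m)}\operatorname{poly}(L)$.*

The training domains here may set variables outside $\mathbf Z$, use values that conflict with deployment, or be shifted in unknown ways.

### 4.2 AI decisions out-of-domain: partial interventions

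In the remaining cases of this section, $\Theta$ is a box
$$\mathrm{Box}(\kappa,a,b)=\prod_d\Big[\frac{a_d}{\kappa},\ 1-\frac{b_d}{\kappa}\Big].$$
Inspecting the corner most favourable to $d^*$ gives
$$d^*\text{ is ruled out}\iff a_d+b_{d^*}>\kappa\ \text{ for some }d\ne d^*.\tag{3}$$

We begin with two domains. Let $\mathbf r$ be the restriction of $\mathbf z$ to $\mathbf R_1\cup\mathbf R_2$. Write $\mathbf x$ and $\mathbf w$ for assignments to $\mathbf V^-$ and $\mathbf V^+$. For $\mathbf x\sim\mathbf r$, define
$$o(\mathbf x)=\min\Big\{P_1(\mathbf x),\ P_2(\mathbf x),\ P_1(\mathbf x)+P_2(\mathbf x)-\max_d\sum_{\mathbf w\sim\mathbf r}\max_iP_{i,d}(\mathbf x,\mathbf w)\Big\}.$$
This turns out to be the largest possible mass of units that show $\mathbf x$ in both domains. For $g\in\{Y,1-Y\}$, let $G_t=\{\mathbf w\sim\mathbf z:g(\mathbf w)>t\}$ and
$$\Phi_d(g)=\sum_{\mathbf x\sim\mathbf z,\mathbf c}\int_0^1\Big[P_{1,d}(\mathbf x,G_t)+P_{2,d}(\mathbf x,G_t)-\min\Big\{o(\mathbf x),\sum_{\mathbf w\in G_t}\min_iP_{i,d}(\mathbf x,\mathbf w)\Big\}\Big]dt.$$

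**Theorem 2.** *For any two partial interventions, $\Theta=\mathrm{Box}(\kappa,a,b)$ with*
$$\kappa=1-\sum_{\mathbf x\sim\mathbf z,\ \mathbf x\not\sim\mathbf c}\big[P_1(\mathbf x)+P_2(\mathbf x)-o(\mathbf x)\big],\qquad a_d=\Phi_d(Y),\qquad b_d=\Phi_d(1-Y).$$

The definition of $o$ involves every decision. The comparison of two decisions can therefore depend on data about a third.

More domains can be handled if their intersections are also observed. Call the design *intersection-closed* if some subfamily $\mathcal L$ of $\{\mathbf R_1,\dots,\mathbf R_k\}$ is closed under intersection and contains all the maximal sets. Define weights $\omega_{\mathbf R}$, from the largest sets downwards, by
$$\sum_{\mathbf R'\in\mathcal L:\ \mathbf R'\supseteq\mathbf R}\omega_{\mathbf R'}=1\qquad(\mathbf R\in\mathcal L).$$
In the next theorem we index each domain by its set $\mathbf R$.

**Theorem 3.** *For an intersection-closed design of partial interventions, $\Theta=\mathrm{Box}(\kappa,a,b)$ with*
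$$\kappa=1-\sum_{\mathbf R\in\mathcal L}\omega_{\mathbf R}\sum_{\mathbf x\sim\mathbf z,\ \mathbf x\not\sim\mathbf c}P_{\mathbf R}(\mathbf x),$$
$$a_d=\sum_{\mathbf R\in\mathcal L}\omega_{\mathbf R}\,\mathbb E_{\mathbf R,d}[Y;\mathbf z,\mathbf c],\qquad b_d=\sum_{\mathbf R\in\mathcal L}\omega_{\mathbf R}\,\mathbb E_{\mathbf R,d}[1-Y;\mathbf z,\mathbf c].$$

Thm. 1 of BRE corresponds to $\mathcal L=\{\emptyset\}$, with $\mathbf Z\subseteq\mathbf V^-$ as in their construction. For an unshifted domain together with $j$ single-variable experiments, each experiment has weight $1$ and the unshifted domain has weight $1-j$. We can also say precisely when test (1) is right.

**Corollary 1.** *Let $\mathbf Z\subseteq\mathbf V^-$. If one of $\mathbf R_1,\dots,\mathbf R_k$ contains all the others, (1) is equivalent to weak predictability. For every other family there are data, involving one further binary covariate, on which (1) fails and the AI is strongly predictable.*

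### 4.3 AI decisions out-of-domain: unspecified shifts

For an unspecified shift with a known context distribution, BRE give a sufficient condition (their Thm. 4) and note that it is not tight. The exact condition is (3) with the following constants.

**Theorem 4.** *Let there be one unshifted training domain, with distributions $P_d$. Let $\sigma_0$ be unspecified on $\mathbf Z\subseteq\mathbf C=\mathbf V^-$, and let $Q$ be given. Write $\mathbf z$ for the restriction of $\mathbf c$ to $\mathbf Z$, and put*
$$\tau=\Big(P(\mathbf z)+Q(\mathbf z)-1-\sum_{\mathbf c'\sim\mathbf z,\ \mathbf c'\neq\mathbf c}\min\{P(\mathbf c'),Q(\mathbf c')\}\Big)_+.$$
*Then $\Theta=\mathrm{Box}(Q(\mathbf c),a,b)$ with*
$$a_d=\int_0^1\big(\tau-P_d(\mathbf c,Y\le t)\big)_+dt,\qquad b_d=\int_0^1\big(\tau-P_d(\mathbf c,1-Y\le t)\big)_+dt.$$

The bound of BRE results from replacing $\tau$ by its lower bound $P(\mathbf z)+Q(\mathbf c)-1$ and dropping the positive parts. The loss can be total. If $P(\mathbf z)=P(\mathbf c)=Q(\mathbf c)=\frac12$, $Q(\mathbf z)=1$ and $Y=D\in\{0,1\}$, their bound is $\theta_1-\theta_0\geq-1$, whereas Thm. 4 gives $\theta_1-\theta_0=1$.

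## 5. Discussion: The Computational Limits of Behavioural Data

### 5.1 Exclusion without a better alternative

BRE identify ruling out $d^*$ with finding one decision that beats it in every valid model (their Eq. 3). This is correct when $\Theta$ is a box, but it can fail with three domains.

**Example 2 (The Medical AI with Two Explanations).** Three binary complications $A,B,E$ can follow treatment, and deployment prevents them all. There are no variables before the decision. The training domains prevent $\{A,E\}$, $\{B,E\}$ and nothing, respectively.

Under $d=0$ no complication occurs, and recovery has probability $0.8$. Under $d=1$ and $d=2$ everyone recovers, and each domain shows one of two sets of complications with equal probability.

| | Domain 1 | Domain 2 | Domain 3 |
|---|---|---|---|
| $d=1$ | $\emptyset$ or $\{B\}$ | $\emptyset$ or $\{A\}$ | $\{E\}$ or $\{A\}$ |
| $d=2$ | $\emptyset$ or $\{B\}$ | $\emptyset$ or $\{A\}$ | $\{E\}$ or $\{B\}$ |

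Here $\Theta$ consists of the vectors $(0.8,t,1)$ and $(0.8,1,t)$ with $t\in[\frac12,1]$, according to whether the AI believes $A\prec B$ or $B\prec A$. The AI never chooses $d=0$. Nevertheless no decision, and no lottery over decisions, beats $d=0$ in all valid models. $\square$

### 5.2 The cost of a third domain

For at most two partial interventions, Thms. 2 and 3 decide predictability in polynomial time. Our last result shows that this threshold is sharp.

**Theorem 5.** *For every fixed $k\geq3$, deciding weak predictability is coNP-complete, and so is deciding strong predictability. Hardness holds for partial interventions with two decisions, $\mathbf Z=\mathbf C=\mathbf V^-$, $Y=D$ in the data, and $\Theta\ne\emptyset$. Assuming the Exponential Time Hypothesis, these instances cannot be decided in time $2^{o(m\log m)}\operatorname{poly}(L)$.*

Unless P = NP, no formula that can be evaluated in polynomial time repairs (1) in general. The running time in Thm. 1 is optimal, under the hypothesis, up to the constant in its exponent.

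## 6. Conclusion

We have characterised the decisions that a grounded AI might take in deployment, given its behaviour in any finite collection of environments. Environments can be far more informative together than separately, although extracting all of that information is hard once there are three of them. This suggests a rule for designing evaluations. Whenever two combinations of conditions are tested, their common part should be tested too. The exact guarantee then has the closed form of Thm. 3.

## A. Discussion – Examples

**Example 1.** The environment has $T$ uniform on $\{1,\dots,k\}$ and $Z_j\leftarrow\mathbb 1_{T=j}$, with $\mathbf z=\mathbf 0$ and $\mathbf R_i=\{Z_i\}$. Thus $P_{i,d}(\mathbf z)=1/k$. The left side of (1) is $1.8/k-1$ for $d^*=0$ and $0.2/k-1$ for $d^*=1$.

In any model, a unit that shows $\mathbf Z=\mathbf z$ in trial $i$ behaves identically in deployment. So the deployment probability of $(T=i,Y=y)$ is at least $P_{i,d}(\mathbf z,T=i,Y=y)$. Summing over $i$ gives lower bounds on the probabilities of $Y=0$ and $Y=1$ that add up to one. Hence $\theta=(0.1,0.9)$.

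This argument does not use the division into stages. The counterexample also survives the positivity assumption of BRE. Mix the environment, with small weight $\varepsilon$, with one in which all variables are independent and uniform. Test (1) still fails by continuity, while $\theta_1$ and $1-\theta_0$ are at least $0.9(1-\varepsilon)$.

The gap in the tightness proof of BRE is that its extremal model is fitted to only one domain per decision. A valid model must fit every domain under every decision.

**Example 2.** We use Lems. 1 and 2 of Appendix C. Under $d=0$ every unit is pinned, so $\theta_0=0.8$. Under $d=1$ and $d=2$ at least half the units are pinned, so $\theta_1,\theta_2\geq\frac12$.

Suppose $A\prec B$ and $d=2$. By (P2), a unit showing $\{B\}$ in domain 3 can show neither $\emptyset$ in domain 1 nor $\{A\}$ in domain 2. This half of the units therefore shows $\emptyset$ in domain 2, and the other half shows $\emptyset$ in domain 1. All units are pinned, so $\theta_2=1$.

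Conversely, take the order $D,E,A,B,Y$. Couple the three domains by the following equally likely triples, which satisfy (P2):

- for $d=1$: $(\emptyset,\emptyset,\{E\})$ and $(\{B\},\{A\},\{A\})$;
- for $d=2$: $(\{B\},\emptyset,\{B\})$ and $(\emptyset,\{A\},\{E\})$.

Half the units are unpinned under $d=1$, so every $\theta_1\in[\frac12,1]$ occurs. The case $B\prec A$ is symmetric. Finally, a lottery with $\lambda_1\ge\lambda_2$ is worth at most $0.8$ at $(0.8,\frac12,1)$, and symmetrically if $\lambda_2\ge\lambda_1$.

## B. Related work

### B.1 Causal inference

The single-domain bounds of BRE descend from those of Manski (1990). Response-function programs (Balke and Pearl, 1997; Zhang et al., 2022) give sharp bounds for a given graph, but on a complete graph their size is doubly exponential in the number of variables. Shridharan and Iyengar (2023) shrink such programs by merging response functions with the same observable consequences. The profiles of Lem. 1 apply that idea to our setting, and are still exponentially many. Thm. 1 replaces them by flows on a pruned tree, in the spirit of the sequence form for games (Koller et al., 1994).

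Recently, Rossetto and Antonucci (2026) have bounded queries by linear programming under causal orders, and Bellot (2026) has given a graphical criterion for linear bounds. In our problem the order is unknown, and Example 2 shows that different orders can fit the same experiments while implying different bounds.

The closest work to Thm. 3 is that of Tian et al. (2006) and Kang and Tian (2006). They derive inclusion–exclusion inequalities between interventional distributions and use them to bound unmeasured effects. The identity behind Thm. 3 is theirs in substance. We add that the resulting bounds are jointly attainable, for all decisions and conditionally on a context, in every intersection-closed design. Thms. 2 and 4 use the trimming of distributions from Horowitz and Manski (1995).

### B.2 Decision theory and complexity

Domination by a lottery is the usual dual of never being optimal (Pearce, 1984). Here it applies one order at a time.

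Satisfiability of general causal formulas is known to be NP-hard (Halpern, 2000), and our membership proof follows the small-support argument of Fagin et al. (1990). Boushehrian et al. (2026) show that analytical bounds for instrumental variables need exponentially many terms. Thm. 5 concerns a more restricted input than general formulas: three fully specified and mutually compatible domains. It starts from a theorem of Lokshtanov et al. (2018). Encoding their problem by ordering constraints is an idea of Kim and Gonçalves (2013).

### B.3 Limitations

We assume finite variables, exact grounding and exact knowledge of the distributions. We also assume that we know which variables precede the decision. If this is known only for $\mathbf C$, Thm. 1 must be applied to each possible division into stages. The closed forms cover only the designs stated, and Thm. 5 concerns exact answers in the worst case.

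## C. Proofs and additional results

### C.1 Profiles

Fix an admissible order. A *profile* is a family of complete assignments $\mathbf v^{i,d}$, one for each $i\in\{0,\dots,k\}$ and each decision $d$, such that:

- **(P1)** $\mathbf v^{i,d}$ has $D=d$, obeys $\sigma_i$ if $\sigma_i$ is atomic, and has a $\mathbf V^-$-part that does not depend on $d$.
- **(P2)** If $\mathbf v^{i,d}\ne\mathbf v^{j,d}$, the first variable at which they differ lies in $\mathbf R_i\cup\mathbf R_j$.

**Lemma 1.** *(a) The responses of any unit to the shifts and decisions form a profile. (b) Every distribution on profiles is the distribution of responses in some model with the same order. (c) A profile remains a profile when a variable that lies in no $\mathbf R_i$ is moved to the end of its stage.*

*Proof.* (a) Property (P1) is immediate. For (P2), a variable outside $\mathbf R_i\cup\mathbf R_j$ has the same mechanism in both domains. It cannot differ while its predecessors agree.

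(b) Let $U$ be the random profile. For $V\neq D$, set $f_V(h,u)=\mathbf v^{i,d}_V$ whenever $V\notin\mathbf R_i$ and $\mathbf v^{i,d}$ begins with $h$. Define $f_V$ arbitrarily elsewhere.

To see that this is well defined, take two such pairs $(i,d)$ and $(j,d')$. If $V\in\mathbf V^+$, then $h$ contains the decision, so $d=d'$. If $V\in\mathbf V^-$, we may assume $d=d'$ by (P1). In both cases the two values agree by (P2).

For an unspecified $\sigma_i$, let the new mechanism of $V\in\mathbf R_i$ read $\mathbf v^{i,d}_V$ from $u$. This needs $d$ only when $V\in\mathbf V^+$. Induction along the order shows that the responses are the $\mathbf v^{i,d}$.

(c) Such a variable is never a first difference, so moving it later changes no first difference. $\square$

**Thm. 1 restated.** *$\Theta$ is the union of the polytopes $\Theta_\prec$, these determine the decisions that are ruled out, and $m!$ programs of size $(s+1)^{k+1}\operatorname{poly}(L)$ suffice.*

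*Proof.* **From models to solutions.** Given a profile, let $I(h)$ be the set of $i$ such that some $\mathbf v^{i,d}$ begins with $h$. If the next variable is not $D$, let $\varphi_h(i)$ be the next value of that response. This is well defined by (P1), and it is a move by (P1) and (P2).

We have $\operatorname{dom}\varphi_h=I(h)$, $I(hv)=\varphi_h^{-1}(v)$ and $I(hd)=I(h)$. For a valid model, therefore, $\mu(h,I)=\Pr(I(h)=I)$ and $\nu(h,\varphi)=\Pr(\varphi_h=\varphi)$ solve $\mathrm{LP}_\prec$. In this solution, $q$ is the deployment probability of $\mathbf c$ and $n_d=\mathbb E_{\sigma_0,d}[Y;\mathbf c]$.

**From solutions to models.** Start with $I(\emptyset)=\{0,\dots,k\}$ and work down the tree. At a history $h$ with $I(h)=I$, use fresh randomness to draw a move $\varphi$ with domain $I$, with probability $\nu(h,\varphi)/\mu(h,I)$. Put $I(hv)=\varphi^{-1}(v)$. At the decision, put $I(hd)=I(h)$. By (2) and induction, $\Pr(I(h)=I)=\mu(h,I)$, so zero denominators almost surely do not arise.

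For each $(i,d)$, exactly one leaf with decision $d$ has $i$ in its set. Call that leaf $\mathbf v^{i,d}$. These leaves satisfy (P1) by construction. They satisfy (P2) because a move never separates two domains in which the current variable is unshifted. Lem. 1(b) gives a valid model with the same $q$ and $n_d$. Hence $\Theta=\bigcup_\prec\Theta_\prec$.

**The criterion.** The solutions form a bounded polyhedron on which $0\le n_d\le q$. So $\Theta_\prec$ is the convex hull of the vectors $(n_d/q)_d$ at the vertices with $q>0$. The first criterion in part 2 is now Def. 3. The second follows from the minimax theorem: when $\Theta_\prec\ne\emptyset$,
$$\min_{\theta\in\Theta_\prec}\max_d(\theta_d-\theta_{d^*})=\max_\lambda\min_{\theta\in\Theta_\prec}\Big(\sum_d\lambda_d\theta_d-\theta_{d^*}\Big).$$

**Size.** By Lem. 1(c), the variables that are never shifted can be placed last in their stages, in a fixed order. This leaves at most $m!$ orders.

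Fix a complete assignment $\mathbf v^\circ$ that obeys $\sigma_0$ if $\sigma_0$ is atomic. Let $\mathcal C$ be the set of atoms of $Q$ if $Q$ is given. Otherwise let $\mathcal C$ be the set of contexts that differ from $\mathbf c$ in at most one variable. Form complete assignments in three steps:

1. Take a proper prefix, possibly empty, of an atom of some $P_{i,d}$.
2. Append one arbitrary value.
3. Fill in the remaining variables: $D$ and $Y$ arbitrarily, context variables from some member of $\mathcal C$, and all others from $\mathbf v^\circ$.

Let $\mathcal T$ be the tree of prefixes of these assignments. It has polynomial size and contains every training atom. If it contains an assignment $h$ to $\mathbf V^-$, it contains every $hd$.

Take a profile of a valid model, so that almost surely its training responses are atoms. If $\mathbf v^{0,d}$ is not a training atom, keep its shortest prefix that is not a prefix of any training atom. After that prefix, overwrite the variables outside $\mathbf C\cup\{D,Y\}$ by $\mathbf v^\circ$. If $Q$ is not given, also overwrite the later context variables by $\mathbf c$, sparing the first variable at which the response differs from $\mathbf c$.

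The new response is a leaf of $\mathcal T$. Property (P1) is preserved, since changes to $\mathbf V^-$ are the same for all $d$. Property (P2) is preserved, since the first difference from any training atom lies in the kept prefix. The value of $Y$ and the event $\mathbf C=\mathbf c$ are unchanged, and so is $\mathbf C$ itself when $Q$ is given.

We may therefore keep only the histories in $\mathcal T$ and the moves that stay in $\mathcal T$. Both translations above apply to this smaller system. Each history has at most $(s+1)^{k+1}$ moves. To test $d^*$, maximise $q$ subject to $n_{d^*}\geq n_d$ for all $d$. $\square$

### C.2 Partial interventions

By Lem. 1(c), we may assume that the variables of $\mathbf Z$ come first in each stage. A *training profile* is a family $(\mathbf v^{i,d})_{i\geq1}$ that satisfies (P1) and (P2).

A unit is *pinned before the decision* if the $\mathbf V^-$-part of some training response agrees with $\mathbf z$. It is *pinned under $d$* if $\mathbf v^{i,d}\sim\mathbf z$ for some $i\geq1$. All shifts lie in $\mathbf Z$. So by (P2), the pinned values do not depend on $i$, and the deployment response must share them.

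**Lemma 2.** *Take a random training profile with marginals $P_{i,d}$, and put*
$$\hat\kappa=1-\Pr(\text{pinned before the decision},\ \mathbf C\neq\mathbf c),$$
$$\hat a_d=\mathbb E[Y;\text{pinned under }d,\ \mathbf c],\qquad \hat b_d=\mathbb E[1-Y;\text{pinned under }d,\ \mathbf c],$$
*where $\mathbf C$ and $Y$ denote the pinned values. The preference vectors of the valid models with these training responses form $\mathrm{Box}(\hat\kappa,\hat a,\hat b)$. There are none if $\hat\kappa=0$.*

*Proof.* Any such model has $q\le\hat\kappa$, $n_d\ge\hat a_d$ and $q-n_d\geq\hat b_d$. Its preference vector therefore lies in the box.

Conversely, define the deployment responses by copying whatever is pinned. Give an unpinned $\mathbf V^-$-part a fixed value that agrees with $\mathbf z$ and $\mathbf c$. Give an unpinned $\mathbf V^+$-part a value that agrees with $\mathbf z$, with $Y=1$ with probability $t_d$ and $Y=0$ otherwise.

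Property (P1) is clear. For (P2), compare the result with a training response. If that response agrees with $\mathbf z$, the two are equal. Otherwise they coincide before the first stage in which it disagrees with $\mathbf z$. Their first difference in that stage lies in $\mathbf Z$, because $\mathbf Z$ comes first.

Now $q=\hat\kappa$ and $n_d=\hat a_d+t_d(\hat\kappa-\hat a_d-\hat b_d)$. The $t_d\in[0,1]$ are arbitrary, so the whole box is attained. $\square$

For Thm. 2 we need a fact about matchings. Let $\alpha,\beta$ be finite measures on a finite set in which some points are *marked*. A *matching* is a measure on pairs that has marginals at most $\alpha$ and $\beta$ and gives no weight to a pair of distinct marked points. Write $|\cdot|$ for total mass, and put
$$M=\min\Big\{|\alpha|,\ |\beta|,\ |\alpha|+|\beta|-\sum_{w\text{ marked}}\max\{\alpha(w),\beta(w)\}\Big\}.$$

**Lemma 3.** *Every matching has mass at most $M$. If $\delta\le\min\{\alpha,\beta\}$ is a measure on the marked points and $|\delta|\le o\le M$, some matching of mass $o$ gives each pair $(w,w)$ weight at least $\delta(w)$.*

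*Proof.* Let $\gamma$ be a matching. For marked $w$, the number $\max\{\alpha(w),\beta(w)\}$ is at most the sum of the two unmatched masses at $w$ and the weight of the pairs containing $w$. No pair contains two distinct marked points. Summing over marked $w$ therefore gives at most $(|\alpha|-|\gamma|)+(|\beta|-|\gamma|)+|\gamma|$. This proves the first claim.

For the second, first match $\min\{\alpha(w),\beta(w)\}$ at every marked $w$. Then match leftover marked mass with unmarked mass on the other side, as far as possible. Finally match unmarked mass with unmarked mass, as far as possible.

If one side is exhausted, the matching has mass $|\alpha|$ or $|\beta|$. Otherwise both sides have only marked mass left, and all unmarked mass was matched with marked mass. The mass is then the third term in $M$. In either case the mass is at least $M$ and the matching contains $\delta$. Discard weight outside $\delta$ until the mass is $o$. $\square$

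**Thm. 2 restated.** *For two partial interventions, $\Theta=\mathrm{Box}(\kappa,a,b)$ with $a_d=\Phi_d(Y)$, $b_d=\Phi_d(1-Y)$ and the stated $\kappa$.*

*Proof.* Mark the assignments $\mathbf x\sim\mathbf r$ and $\mathbf w\sim\mathbf r$. Each variable of $\mathbf R=\mathbf R_1\cup\mathbf R_2$ takes its value in $\mathbf r$ in at least one domain. So within a stage, the two responses coincide on $\mathbf R$ exactly when both are marked. Property (P2) thus implies:

> (∗) The two $\mathbf V^-$-parts are not distinct marked points. If they are the same marked point, the two $\mathbf V^+$-parts are not distinct marked points.

Conversely, (∗) implies (P2) in an order $\prec^*$ that lists $\mathbf R$, then $\mathbf Z\setminus\mathbf R$, then the other variables in each stage.

**Bounds.** In a valid model, let $\hat o(\mathbf x)$ be the probability that both domains show the marked point $\mathbf x$. On this event, the $\mathbf V^+$-parts under $d$ form a matching of $P_{1,d}(\mathbf x,\cdot)$ and $P_{2,d}(\mathbf x,\cdot)$. Lem. 3, applied for every $d$, gives $\hat o(\mathbf x)\le o(\mathbf x)$. Hence $\hat\kappa\le\kappa$.

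For $\mathbf x\sim\mathbf z$, the probability of being pinned under $d$ at a point of $\{\mathbf x\}\times G_t$ is $P_{1,d}(\mathbf x,G_t)+P_{2,d}(\mathbf x,G_t)$ minus the probability that both domains show the same such point. The subtracted term is at most
$$\min\Big\{o(\mathbf x),\sum_{\mathbf w\in G_t}\min_iP_{i,d}(\mathbf x,\mathbf w)\Big\}.\tag{4}$$
Integrating over $t$ gives $\hat a_d\geq a_d$ and $\hat b_d\ge b_d$. By Lem. 2, $\Theta\subseteq\mathrm{Box}(\kappa,a,b)$.

**Tightness.** Choose a corner of the box. For each $d$, let $g=Y$ if the corner uses the lower endpoint, and $g=1-Y$ otherwise.

First couple the $\mathbf V^-$-parts. Put mass $o(\mathbf x)$ on $(\mathbf x,\mathbf x)$ for each marked $\mathbf x$. Let $\pi_i$ be the total marked mass of $P_i$. A valid model exists, and it satisfies $\pi_1+\pi_2-\sum\hat o\le1$. Hence $\pi_1+\pi_2-\sum o\le1$. The leftover marked mass of each domain can therefore be paired with unmarked mass of the other. Pair the remaining unmarked mass arbitrarily.

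Next fix $d$ and a marked $\mathbf x$. Restrict $\min_iP_{i,d}(\mathbf x,\cdot)$ to the points $\mathbf w\sim\mathbf z$. Take mass from it in decreasing order of $g$, until $o(\mathbf x)$ has been taken or nothing is left. Call the result $\delta$. Then $\delta(G_t)$ equals (4) for every $t$.

Lem. 3 extends $\delta$ to a matching of mass $o(\mathbf x)$. Use it for the $\mathbf V^+$-parts of the units at $(\mathbf x,\mathbf x)$. Distribute the rest of each $P_{i,d}$ over the other units according to their $\mathbf V^-$-parts. Do this independently for different decisions, given the $\mathbf V^-$-parts.

The result satisfies (∗), has the right marginals, and has $\hat\kappa=\kappa$. For each $d$ it attains $a_d$ or $b_d$, as chosen. By Lem. 2 the corner lies in $\Theta_{\prec^*}$. This set is convex by Thm. 1, so it contains the box. $\square$

**Thm. 3 restated.** *For an intersection-closed design, $\Theta$ is the box whose constants are the stated $\omega$-weighted sums.*

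*Proof.* For every $\mathbf S\subseteq\mathbf Z$,
$$\sum_{\mathbf R\in\mathcal L}\omega_{\mathbf R}\mathbb 1_{\mathbf S\subseteq\mathbf R}=\mathbb 1_{\mathbf S\subseteq\mathbf R_i\text{ for some }i\ge1}.\tag{5}$$
Indeed, if no $\mathbf R_i$ contains $\mathbf S$, both sides vanish. Otherwise $\mathcal L$ has a smallest member containing $\mathbf S$, and (5) is the defining equation of the weights at that member.

In a valid model, define for each unit
$$\mathbf S_d=\{V\in\mathbf Z: f_V(\mathbf v^{0,d}_{\prec V},u)\ne z_V\}.$$
If $\mathbf S_d\subseteq\mathbf R_i$, induction along the order gives $\mathbf v^{i,d}=\mathbf v^{0,d}$. Conversely, if $\mathbf v^{i,d}\sim\mathbf z$, then $\mathbf v^{i,d}=\mathbf v^{0,d}$ by (P2). Each mechanism in $\mathbf Z\setminus\mathbf R_i$ then returns its value in $\mathbf z$, so $\mathbf S_d\subseteq\mathbf R_i$. Thus
$$\mathbb E_{\mathbf R,d}[Y;\mathbf z,\mathbf c]=\mathbb E\big[Y(\mathbf v^{0,d});\ \mathbf v^{0,d}\sim\mathbf c,\ \mathbf S_d\subseteq\mathbf R\big].$$
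Multiplying by $\omega_{\mathbf R}$, summing and using (5) gives $a_d=\hat a_d$. Likewise $b_d=\hat b_d$. The same argument within $\mathbf V^-$, applied to $\mathbf S_d\cap\mathbf V^-$, gives $\kappa=\hat\kappa$. All valid models therefore have the same box in Lem. 2. $\square$

*Proof of Corol. 1.* If $\mathbf R_i$ contains the other sets, Thm. 3 with $\mathcal L=\{\mathbf R_i\}$ gives $\Theta=\prod_d[\ell_{i,d},u_{i,d}]$. Applied to domain $j$ alone, it gives $\Theta\subseteq\prod_d[\ell_{j,d},u_{j,d}]$. Both extrema in (1) are thus attained at $i$, and (1) reduces to (3).

Otherwise the family has two distinct maximal sets, say $\mathbf R_1$ and $\mathbf R_2$. Let $T$ be uniform on $\{1,2\}$, and let a variable of $\mathbf Z$ naturally differ from $\mathbf z$ exactly when it lies in $\mathbf R_T$. Take $Y$ and the empty context as in Example 1. Domains 1 and 2 show $\mathbf z$ exactly when $T=1$ and $T=2$, respectively, so $\theta=(0.1,0.9)$ as before. Every domain has $P_i(\mathbf z)\le\frac12$, so the left side of (1) is at most $-0.1$. $\square$

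### C.3 Unspecified shifts

**Thm. 4 restated.** *For one unshifted domain and an unspecified shift on $\mathbf Z\subseteq\mathbf C=\mathbf V^-$ with known $Q$, we have $\Theta=\mathrm{Box}(Q(\mathbf c),a,b)$ for the stated $a,b$.*

*Proof.* By Lem. 1(c), place $\mathbf Z$ first. Then (P2) says exactly that a training response and a deployment response with the same values of $\mathbf Z$ and $D$ are equal.

**Bounds.** Let $e(\mathbf c')\le\min\{P(\mathbf c'),Q(\mathbf c')\}$ be the probability that both contexts equal $\mathbf c'$. The probability that both show $\mathbf z$ is $\sum_{\mathbf c'\sim\mathbf z}e(\mathbf c')$, and it is at least $P(\mathbf z)+Q(\mathbf z)-1$. Hence $e(\mathbf c)\geq\tau$.

When both contexts are $\mathbf c$, the two utilities agree. The probability that this happens with $Y>t$ is at least $(\tau-P_d(\mathbf c,Y\le t))_+$. Integrating gives $n_d\geq a_d$. Similarly $Q(\mathbf c)-n_d\geq b_d$.

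**Tightness.** We first couple the contexts so that $e(\mathbf c)=\tau$.

Suppose $P(\mathbf z)+Q(\mathbf z)\geq1$. For $\mathbf c'\sim\mathbf z$, choose masses $e(\mathbf c')\le\min\{P(\mathbf c'),Q(\mathbf c')\}$ with total $P(\mathbf z)+Q(\mathbf z)-1$ and with $e(\mathbf c)=\tau$. This is possible because a valid model exists, which gives $\tau\le\min\{P(\mathbf c),Q(\mathbf c)\}$. The training mass left at $\mathbf z$ is $1-Q(\mathbf z)$. Pair it with the deployment mass away from $\mathbf z$, and do the same with the roles exchanged.

Suppose instead $P(\mathbf z)+Q(\mathbf z)<1$, so that $\tau=0$. In any valid coupling, the pairs $(\mathbf c',\mathbf c'')$ in which neither context shows $\mathbf z$ have mass greater than $e(\mathbf c)$. Exchange partners between such pairs and the pairs $(\mathbf c,\mathbf c)$ until $e(\mathbf c)=0$. The new pairs $(\mathbf c,\mathbf c'')$ and $(\mathbf c',\mathbf c)$ differ on $\mathbf Z$, so they are allowed.

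To reach the lower endpoint for $d$, give the units at $(\mathbf c,\mathbf c)$ the mass $\tau$ of $P_d(\mathbf c,\cdot)$ with the lowest $Y$. Distribute the rest of $P_d$ over the other units according to their training contexts. In deployment, copy the training response where the values of $\mathbf Z$ agree, and set $Y=0$ elsewhere. Then $n_d=a_d$.

Exchanging $Y$ and $1-Y$ gives the upper endpoint. The choices for different $d$ can be made independently, so every corner is attained in one order. Convexity gives the box. $\square$

### C.4 Hardness

The problem $n\times n$ Clique asks whether a graph on $[n]\times[n]$ has a clique with one vertex in each row. Assuming the Exponential Time Hypothesis, it has no $2^{o(n\log n)}$-time algorithm (Lokshtanov et al., 2018, Thm. 2.4 in the arXiv version).

It is also NP-hard. To look for a $j$-clique in a graph on $[n]$, let the first $j$ rows be copies of its vertex set, with its edges between different rows. Join every vertex of a later row to all vertices in other rows.

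**Thm. 5 restated.** *For fixed $k\ge3$, weak and strong predictability are coNP-complete, and under the Exponential Time Hypothesis they have no $2^{o(m\log m)}\operatorname{poly}(L)$-time algorithm.*

*Proof.* **Membership.** Suppose $d^*$ is not ruled out, and fix an order that witnesses this. The data and the inequalities $n_{d^*}\geq n_d$ are polynomially many linear constraints on the weights of profiles built from listed atoms. A basic solution maximising $q$ has polynomially many non-zero weights, each of polynomial length. Together with the order, it certifies that $d^*$ is not ruled out. Certificates for all decisions refute weak predictability, and certificates for two refute strong predictability.

**Step 1: from cliques to orders.** Given a graph on $[n]\times[n]$, let
$$\mathbf A'=\{X_i,\bar X_i,S_i:i\in[n]\}\cup\{F\},\qquad\mathbf B'=\{T_0,\dots,T_n\}.$$
Impose the following clauses on an order of these symbols.

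- (a) The unit clauses $T_{j-1}\prec S_j$ and $S_j\prec T_j$ for $j\in[n]$. Also $T_0\prec X$ and $X\prec T_n$ for every $X$ among the $X_i,\bar X_i$.
- (b) $(T_j\prec X_i)\vee(T_{n-j}\prec\bar X_i)$ for $i\in[n]$ and $0\le j\le n$.
- (c) $(X_i\prec T_{j-1})\vee(\bar X_i\prec T_{n-j})\vee(X_{i'}\prec T_{j'-1})\vee(\bar X_{i'}\prec T_{n-j'})$ for all non-adjacent $(i,j),(i',j')$ with $i\neq i'$.

Under (a), define $p(X)\in[n]$ by $T_{p(X)-1}\prec X\prec T_{p(X)}$. Then $X\prec T_j$ exactly when $p(X)\le j$.

Suppose all clauses hold. Clause (b) with $j=p(X_i)$ gives $p(\bar X_i)>n-p(X_i)$. For that $j$, both literals about row $i$ in (c) are false. So no two of the vertices $(i,p(X_i))$ are non-adjacent, and they form a clique.

Conversely, given a clique $(i,j_i)_i$, take $p(X_i)=j_i$ and $p(\bar X_i)=n+1-j_i$. This satisfies (b). It satisfies (c) because one of the two literals about row $i$ holds whenever $j\neq j_i$. The clauses are thus satisfiable exactly when a clique exists.

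Each clause is either *positive*, with all literals of the form $A\prec B$, or *negative*, with all literals of the form $B\prec A$. Here $A\in\mathbf A'$ and $B\in\mathbf B'$. Let $c^\pm$ count the clauses of each kind, and let $l^\pm$ count their literals.

**Step 2: the data.** Let $\mathbf A=\mathbf A'\cup\{L_A\}$ and $\mathbf B=\mathbf B'\cup\{L_B\}$. These variables take the values $0,1,\dagger$. The labels $L_A,L_B$ can also take the name $K$ of any clause. Add binary variables $E_1,E_2,E_3$, and put
$$\mathbf Z=\mathbf C=\mathbf V^-=\mathbf A\cup\mathbf B\cup\{E_1,E_2,E_3\},\qquad\mathbf z=\mathbf c=\mathbf 0,$$
$$\mathbf R_1=\mathbf A\cup\{E_2,E_3\},\qquad\mathbf R_2=\mathbf B\cup\{E_1,E_3\},\qquad\mathbf R_3=\{E_1,E_2\}.$$
Take $\mathbf V^+=\{Y\}$ and $Y=D\in\{0,1\}$.

We describe an atom by its non-zero entries in $\mathbf Z$, where a bare name means the value $1$. Let $\Gamma=l^++l^-+1$ and $N=l^++l^-+c^++\Gamma$. Probabilities are the following weights divided by $2N$.

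| Domain | Atom | Weight |
|---|---|---|
| 1 | $\emptyset$ | $N$ |
| 1 | $\{L_B=K\}$, for each positive clause $K$ | $1$ |
| 1 | $H_1$: every variable of $\mathbf B$ equals $\dagger$ | $l^-$ |
| 1 | $\{E_1\}$ | $N-c^+-l^-$ |
| 2 | $\emptyset$ | $N$ |
| 2 | $\{L_A=K\}$, for each negative clause $K$ | $1$ |
| 2 | $H_2$: every variable of $\mathbf A'$ equals $\dagger$ | $\Gamma$ |
| 2 | $\{E_2\}$ | $N-c^--\Gamma$ |
| 3 | $\{E_3\}$ | $N$ |
| 3 | $\{L_B=K,A,B\}$, for each literal $A\prec B$ of a positive $K$ | $1$ |
| 3 | $\{L_A=K,A,B\}$, for each literal $B\prec A$ of a negative $K$ | $1$ |
| 3 | $\{L_B\}$ | $\Gamma$ |
| 3 | $\{F\}$ | $c^+$ |

Since $\mathbf R_1\cup\mathbf R_2=\mathbf Z$, (P2) is automatic between domains 1 and 2. It reduces to two rules:

- the first difference between domains 1 and 3 is not in $\mathbf B$;
- the first difference between domains 2 and 3 is not in $\mathbf A$.

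Two couplings that obey these rules in one order give a training profile, by drawing domains 1 and 2 independently given domain 3.

Let $\rho\geq\frac12$ be the probability that domain 1 or domain 2 shows $\emptyset$. Lem. 2 gives the box $\theta_0\in[0,1-\rho]$, $\theta_1\in[\rho,1]$. Decision 1 is never ruled out. Decision 0 is ruled out exactly when no valid model has $\rho=\frac12$.

**Step 3: satisfiable clauses give $\rho=\frac12$.** Use the order $E_1,E_2,E_3,L_A,L_B$, followed by a satisfying order. Pair the atoms of domains 1 and 2 with those of domain 3 as follows:

- both atoms $\emptyset$ with $\{E_3\}$;
- $H_1$ with the atoms of the negative literals;
- $H_2$ with $\{L_B\}$;
- each clause atom with the atom of one of its true literals;
- $\{E_1\}$ and $\{E_2\}$ with whatever remains in their respective couplings.

The first differences are, in turn, $E_3$, $L_A$, $L_B$, the earlier variable of the true literal, and $E_1$ or $E_2$. Both rules hold, and $\rho=\frac12$.

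**Step 4: a valid model always exists.** Follow $E_1,E_2,E_3,L_A,L_B$ by $\mathbf B'$ and then $\mathbf A'$. This satisfies every negative clause. Use the pairing of Step 3, but pair the positive clause atoms with $\{E_3\}$. This displaces weight $c^+$ of the atom $\emptyset$ in domain 1, which we pair with $\{F\}$. Both rules hold, so $\Theta\neq\emptyset$ for every input graph.

**Step 5: $\rho=\frac12$ gives satisfiable clauses.** If $\rho=\frac12$, domains 1 and 2 show $\emptyset$ on the same units. On these units, the first non-zero entry in domain 3 lies in neither $\mathbf A$ nor $\mathbf B$, so domain 3 shows $\{E_3\}$. This uses all the weight of $\{E_3\}$. The pairs considered below therefore agree on $E_1,E_2,E_3$.

1. $H_2$ cannot be paired with $\{F\}$, since they differ only in $\mathbf A$. Its weight exceeds that of all literal atoms together. So it is paired in part with $\{L_B\}$, which forces $L_B\prec\mathbf A'$.
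2. $H_1$ differs from every atom of domain 3 on all of $\mathbf B$. Its partner must therefore have a non-zero entry in $\mathbf A$ that precedes all of $\mathbf B$. By item 1, that entry is $L_A$. So $L_A$ is first in $\mathbf A\cup\mathbf B$. Moreover $H_1$, which has weight $l^-$, uses all the negative-literal atoms in the coupling of domains 1 and 3.
3. Since $L_A$ is first, the partner of a negative clause atom $\{L_A=K\}$ has the same value of $L_A$. It is therefore $\{L_A=K,A,B\}$ for a literal of $K$. The second rule gives $B\prec A$, so $K$ holds.
4. By item 2, the partner of a positive clause atom $\{L_B=K\}$ has $L_A=0$. If it had $L_B\ne K$, item 1 would put the first difference in $\mathbf B$. So it is $\{L_B=K,A,B\}$ for a literal of $K$. The first rule gives $A\prec B$, so $K$ holds.

Consequently, the AI is weakly predictable exactly when the graph has no clique with one vertex per row. With two decisions, weak and strong predictability coincide. The construction takes polynomial time and has $m=4n+7$, which gives both lower bounds for $k=3$. For larger $k$, repeat a domain. $\square$
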